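# Escape Times from Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse-KL distillation is slow to raise a token that the student considers unlikely. Song et al. (2026) quantify this in a two-token model. Lifting the teacher's preferred token from probability $\epsilon$ to $1/2$ costs $\Theta(1/(\epsilon\log(1/\epsilon)))$ gradient steps, and a Bradley–Terry term of weight $\alpha$ cuts the cost to $O(\log(1/\epsilon)/\alpha)$ without creating a new stationary distribution. We give a simpler proof under the same hypotheses. Each reverse-KL step of size $\eta$ lowers the odds $w$ against the token by about $2\eta\log w$. This amount is almost constant over almost the whole distance, so the number of steps is distance divided by speed. That one count gives the upper bound, the lower bound and the sharp constant, replacing two arguments with integral potentials. Uniqueness of the stationary distribution follows from the sign of a single gradient coordinate. The same count also determines the leading constant for sampled-token updates, where Song et al. obtain the order of growth.

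## 1 Introduction

On-policy distillation (OPD) fits a student language model to a teacher on text that the student generates, commonly by descending the reverse KL divergence. Fork Preference Distillation (FPD), proposed by Song et al. (2026), adds a loss on the relative probability of two chosen tokens. Its main guarantee has two parts. The teacher remains the only stationary distribution, and in a two-token model a rare preferred token is recovered exponentially faster.

Most of the work in that guarantee goes into the running time of plain OPD. The original proof follows the logit margin, whose increments grow from order $\epsilon\log(1/\epsilon)$ to order one along the trajectory. To count such uneven steps, it builds an integral potential, bounds the change of the potential over a step from both sides, and finds its growth by l'Hôpital's rule. A second potential is then built to obtain the leading constant.

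Neither potential is needed. Measured in the odds against the rare token, the steps are already even enough to be counted directly.

This note provides three things:

- **One count for the escape time.** A telescoping sum proves the two-sided estimate and its sharp form together, for every step size (Proposition A.2).
- **One coordinate for the stationary distribution.** Away from the teacher, descent always raises the logit of the most underweighted token (Proposition A.1). This replaces differentiation along a path in the simplex.
- **A sharp constant under sampling.** The same count, taken in expectation, gives the asymptotic escape time for sampled-token updates (Proposition A.4).

The complete proof of the main guarantee is in Appendices A.1–A.3. It uses no lemma from the source paper.

## 2 Related Work

**Slow growth of unlikely actions under softmax.** Mei et al. (2020) prove convergence rates for softmax policy gradient with constants that depend on the initialization. Their entropy-regularized bandit objective is an affine function of a reverse KL. Cho et al. (2026) observe that the reverse-KL gradient on a token vanishes with its student probability. Strauss et al. (2026) prove lower bounds on the time that reverse KL and Jensen–Shannon objectives need to raise initially unlikely tokens.

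**Hitting times from progress per step.** Dividing distance by progress per step is the principle of additive drift, surveyed by Lengler (2017). Passing to a reciprocal to straighten slow dynamics is also standard; Walton (2020) does so for the regret of softmax policy gradient. Our cutoff is borrowed from the classical deduction of $\pi(x)\sim x/\log x$ from $\sum_{p\le x}\log p\sim x$, which sets aside the small primes so that the logarithm is nearly constant on the rest (see Zagier, 1997). Our stationarity argument is an instance of the discrete maximum principle.

**The analysis of FPD.** The closest work is Song et al. (2026), which contains the only earlier proof we know of the full guarantee. We reprove their Propositions 4.1 and 4.2 in the formal versions C.2 and C.3, together with the sharper Corollary C.4. Their short arguments for the minimizer and for the FPD upper bound are kept. They also use the odds, in their Proposition C.5, where a constant lower bound on each drop gives an $O(1/\epsilon)$ bound for sampled updates. Our observation is that the asymptotic size of the drop determines the escape time, for exact and sampled updates alike.

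## 3 Preliminaries

**Setup.** We work at one prefix, with a finite vocabulary $\mathcal V$, a strictly positive teacher distribution $p^+$, and a student $p=\operatorname{softmax}(z)$ with free logits $z\in\mathbb R^{\mathcal V}$. The advantage of a token and its mean are
$$
A(v)=\log\frac{p^+(v)}{p(v)},\qquad \bar A=\sum_v p(v)A(v)=-\mathrm{KL}(p\|p^+).
$$

**The pair objective.** Fix distinct tokens $a,b$. With $\sigma(x)=1/(1+e^{-x})$, put
$$
M=z_a-z_b,\qquad u=\sigma(M),\qquad M^+=\log\frac{p^+(a)}{p^+(b)},\qquad q=\sigma(M^+).
$$
Thus $u$ and $q$ are the student's and the teacher's probabilities of $a$ conditional on $\{a,b\}$, and
$$
A(a)-A(b)=M^+-M. \tag{1}
$$
For a weight $\alpha\ge0$, written $\lambda$ in the main text of Song et al., the objective is
$$
J_\alpha(p)=\mathrm{KL}(p\|p^+)+\alpha\ell,\qquad \ell=-q\log u-(1-q)\log(1-u).
$$
Plain OPD is the case $\alpha=0$.

**The two-token model.** Here $\mathcal V=\{a,b\}$, $q\in(1/2,1)$, and the student starts at $u=\epsilon\in(0,1/2)$. Each update is $z\leftarrow z-\eta\nabla_zJ_\alpha$, with any fixed $\eta>0$. The escape time $T_\alpha$ is the first index at which $u\ge1/2$. Asymptotic statements about it refer to $\epsilon\to0$ with $q,\eta,\alpha$ fixed.

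## 4 Escape Times from Odds

### 4.1 Distance and Speed

**Why the odds?** Let $w=(1-u)/u=e^{-M}$ be the odds against $a$. They must fall from about $1/\epsilon$ to $1$. A small margin increment $\delta$ lowers $w$ by about $w\delta$. Under plain OPD, $\delta$ is about $2\eta(\log w)/w$, so the factor $w$ cancels and leaves a drop of about $2\eta\log w$. Over all but a vanishing fraction of the distance, $\log w$ is asymptotic to $\log(1/\epsilon)$.

### 4.2 The Two Guarantees

**Proposition 4.1 (The target is unchanged, informal).** *For every vocabulary, pair and weight, the teacher is the only minimizer and the only stationary distribution of $J_\alpha$.*

**Proposition 4.2 (Escape times, informal).** *In the two-token model,*
$$
T_0\sim\frac{1}{2\eta\,\epsilon\log(1/\epsilon)},\qquad T_\alpha=O\!\left(\frac{\log(1/\epsilon)}{\alpha}\right)\quad(\alpha>0).
$$

**Interpretation.** Plain OPD moves at nearly constant speed in the odds, whereas FPD moves at nearly constant speed in their logarithm. Propositions A.1 and A.2 are the precise versions.

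## 5 Comparison and Analysis

The table lists the steps at which the two proofs differ.

| Claim | Song et al. (2026) | This note |
|---|---|---|
| No other stationary point | Mixture path to the teacher, a directional derivative for each loss, lift of the path to logits | Sign of one gradient coordinate |
| Order of $T_0$ | Potential $\int e^s/s\,ds$, two-sided estimate over a step, l'Hôpital's rule | Sum of the drops in $w$ |
| Constant in $T_0$ | Second potential $\int e^s/(s+M^+)\,ds$, mean value theorem, a further limit over cutoffs | The same sum |
| Sampled lower bound | Auxiliary trajectory, first-exit argument, union bound | The same sum in expectation, with the constant |

Both proofs of the escape time set aside a final stretch of the trajectory and bound it by a minimum speed. The saving is in the long stretch before it, where we need no auxiliary function and no comparison of a sum with an integral.

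## 6 Conclusion

The main guarantee for FPD rests on two facts. The most underweighted token is always pushed up, and plain OPD lowers the odds against a rare token by a slowly varying amount. Like the original statements, these concern free logits at a fixed prefix and make no claim about training with shared parameters.

## Appendix A. Analysis of the Pair Objective

### A.1 The Descent Direction

We differentiate $\bar A=\sum_yp(y)A(y)$ using $\partial_{z_v}p(y)=p(y)(\mathbf 1[y=v]-p(v))$. The derivatives of $A$ contribute $-\sum_y\partial_{z_v}p(y)=0$. Also, $\ell=\log(1+e^M)-qM$ has derivative $u-q$ in $M$. Hence
$$
g(v):=-\partial_{z_v}J_\alpha=p(v)\big(A(v)-\bar A\big)+\alpha(q-u)\big(\mathbf 1[v=a]-\mathbf 1[v=b]\big). \tag{2}
$$

### A.2 Uniqueness of the Stationary Distribution

**Proposition A.1 (The target is unchanged).** *For every finite vocabulary, every distinct pair $a,b$ and every $\alpha\ge0$,*
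$$
J_\alpha(p)-J_\alpha(p^+)=\mathrm{KL}(p\|p^+)+\alpha\,\mathrm{kl}(q\|u),
$$
*where $\mathrm{kl}$ denotes the divergence between Bernoulli laws. The teacher is the unique minimizer of $J_\alpha$, and $\nabla_zJ_\alpha=0$ if and only if $p=p^+$.*

*Proof.* The identity follows from the definition of $\ell$, since $u=q$ at $p^+$. A KL divergence is nonnegative and vanishes only when its arguments agree, so $p^+$ is the unique minimizer. In particular, it is stationary.

If $p\ne p^+$, then $A$ is not constant, because proportional probability vectors are equal. Choose $v$ maximizing $A$. The first term of (2) is then positive. By (1), $q-u$ has the sign of $A(a)-A(b)$, which is nonnegative if $v=a$ and nonpositive if $v=b$. So the second term of (2) is nonnegative, and $g(v)>0$. ∎

### A.3 Counting the Steps to Equal Odds

**Proposition A.2 (Escape times).** *In the two-token model, let $W=(1-\epsilon)/\epsilon$. For every $q\in(1/2,1)$ and $\eta>0$,*
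$$
T_0\sim\frac{W}{2\eta\log W}\sim\frac1{2\eta\,\epsilon\log(1/\epsilon)}\qquad(\epsilon\to0). \tag{3}
$$
*For every $\alpha>0$ and $\epsilon\in(0,1/2)$,*
$$
T_\alpha\le\left\lceil\frac{\log W}{2\eta\alpha(q-1/2)}\right\rceil. \tag{4}
$$

*Proof.* With two tokens, $g(b)=-g(a)$, and (1) gives $A(a)-\bar A=(1-u)(M^+-M)$. One step therefore raises the margin by
$$
\delta=2\eta\, g(a)=2\eta\big[u(1-u)(M^+-M)+\alpha(q-u)\big]. \tag{5}
$$
Since $M^+>0$, we have $\delta\ge2\eta\alpha(q-1/2)$ while $M<0$. The margin starts at $-\log W$, which proves (4).

Now let $\alpha=0$. The odds $w_k=e^{-M_k}$ start at $W$, and $T_0$ is the first index with $w_k\le1$. By (5), a step from $w$ lowers them by
$$
D(w)=w\,(1-e^{-\delta}),\qquad \delta=\frac{2\eta\,w\,(M^++\log w)}{(1+w)^2}.
$$
As $w\to\infty$ we have $\delta\to0$, so
$$
D(w)\sim w\delta\sim2\eta\log w. \tag{6}
$$
On $[1,\infty)$ the function $D$ is continuous, positive and tends to infinity, so it is at least some $d>0$ that does not depend on $W$. In particular, $T_0$ is finite.

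For large $W$, put $R=W/\log^2W$ and let $n\le T_0$ be the first index with $w_n\le R$. The first $n$ steps start in $(R,W]$, and $\log R\sim\log W$. By (6), each of their drops is $(2\eta+o(1))\log W$, uniformly. These drops add up to $W-w_n\sim W$, so
$$
n\sim\frac{W}{2\eta\log W}.
$$
The remaining $T_0-n$ drops are each at least $d$, and they add up to less than $R$ because the odds stay positive. Thus $T_0-n\le R/d=o(W/\log W)$, which proves (3). ∎

This completes the proof of the main guarantee.

### A.4 Two Further Uses of the Count

The next statement is the remaining half of Corollary C.4 of Song et al., and the argument is essentially theirs.

**Corollary A.3 (Sharp FPD rate).** *For fixed $\alpha>0$, $\;T_\alpha\sim\log(1/\epsilon)/(2\eta\alpha q)$.*

*Proof.* On $M\le0$, the increment (5) lies between two positive constants, and it tends to $2\eta\alpha q$ as $M\to-\infty$. Put $L=\log W$, and let $n$ be the first index with $M_n\ge-\sqrt L$. The first $n$ increments are each $2\eta\alpha q+o(1)$, uniformly, and they add up to $L+O(\sqrt L)$. Only $O(\sqrt L)$ steps remain. ∎

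**Sampled-token updates.** In the two-token model, draw a fresh $Y\sim p$ at every step and replace the first term of (2) by $A(Y)(\mathbf 1[Y=v]-p(v))$. Let $\tau_\alpha$ be the resulting escape time. Proposition C.5 of Song et al. gives the pathwise bound below and $\mathbb E\tau_0=\Theta(1/\epsilon)$. Counting in the odds supplies the constant.

**Proposition A.4 (Sampled escape times).** *For $\alpha>0$, the bound (4) holds for $\tau_\alpha$ on every sample path. For $\alpha=0$,*
$$
\mathbb E\,\tau_0\sim\frac1{c\,\epsilon},\qquad c=1+2\eta\log\frac1{1-q}.
$$

*Proof.* A step raises the margin by $\delta_Y+2\eta\alpha(q-u)$, where
$$
\delta_a=2\eta(1-u)\log\frac qu,\qquad \delta_b=2\eta u\log\frac{1-u}{1-q}.
$$
Both are positive for $u\le1/2$, so the proof of (4) applies to every path.

For $\alpha=0$, the expected drop from odds $w$, where $u=1/(1+w)$, is
$$
\bar D(w)=uw\,(1-e^{-\delta_a})+(1-u)w\,(1-e^{-\delta_b}).
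$$
Let $w\to\infty$. The first term tends to $1$, since $uw\to1$ and $\delta_a\to\infty$. The second tends to $c-1$, since $\delta_b\to0$ and $w\delta_b\to c-1$. So $\bar D(w)\to c$. Being continuous and positive, $\bar D$ is at least some $d>0$ on $[1,\infty)$.

Suppose each event $E_k\subseteq\{k<\tau_0\}$ is determined by $w_0,\dots,w_k$. Conditioning term by term, with all terms nonnegative, gives
$$
\mathbb E\sum_k\mathbf 1_{E_k}\bar D(w_k)=\mathbb E\sum_k\mathbf 1_{E_k}(w_k-w_{k+1}).
$$
Taking $E_k=\{k<\tau_0\}$ shows that $d\,\mathbb E\tau_0\le W$, so $\tau_0$ is almost surely finite. Define $R$ and $n$ as in the proof of Proposition A.2. The choices $E_k=\{k<n\}$ and $E_k=\{n\le k<\tau_0\}$ give
$$
(c+o(1))\,\mathbb En=W-\mathbb Ew_n\sim W,\qquad d\,\mathbb E[\tau_0-n]\le R=o(W).
$$
Hence $\mathbb E\tau_0\sim W/c\sim1/(c\epsilon)$. ∎

The formula for $\bar D$ also shows why sampling costs a logarithmic factor. A draw of $a$ has probability about $1/w$ and moves the margin by about $2\eta\log w$, and the exact gradient averages that whole move. A single draw, however, cannot lower the odds by more than $w$, so it contributes at most $1$ to the expected drop.
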